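# The minimax price of an unknown sparse covariance matrix in Gaussian linear prediction

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang and Fryzlewicz motivate their NOVELIST covariance estimator through a ridge regression whose penalty is a thresholded sample covariance. We determine how well this, or any other, method can predict. We consider a Gaussian linear model with $p/n\to\gamma\in(0,\infty)$, bounded signal-to-noise ratio and otherwise unrestricted coefficients. The design correlation matrix has eigenvalues in a fixed positive interval around one, and its rows satisfy $\sum_j|\rho_{ij}|^q\le s_0$, where $0\le q<1$ and $s_0\ge2$. Not knowing the covariance matrix raises the minimax prediction risk by an amount of exact order
$$\min\Big\{1,\ s_0\big[n^{-1}\log(e+n^{1-q}/s_0^2)\big]^{(1-q)/2}\Big\}.$$
This is the operator norm rate of covariance estimation itself, rather than its square. NOVELIST regression, tuned with the parameters of the class, attains it. If $\gamma<1$, the lower eigenvalue bound is below $1-\gamma$ and $s_0/n^{(1-q)/2}\to\infty$, the price reaches its largest possible value, and a multiple of least squares is asymptotically minimax.

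**Keywords** covariance regularisation · minimax lower bound · NOVELIST · prediction risk · ridge regression · thresholding

## 1 Introduction

A large covariance matrix is often estimated in order to be used in another procedure, and linear prediction is the basic example. When the dimension $p$ is comparable to the sample size $n$ and the regression coefficients are dense, knowledge of the covariance of the predictors reduces the prediction error by a non-vanishing amount. It is natural to ask how much of this reduction survives when the covariance is only known to be sparse.

The relevant earlier work falls into two groups. The first studies the covariance matrix itself. Bickel & Levina (2008), El Karoui (2008) and Rothman et al. (2009) establish operator norm consistency of thresholding. Over $\ell_q$ classes the rate is $s_0(\log p/n)^{(1-q)/2}$, which Cai & Zhou (2012) show to be optimal under restrictions on $p$ and $s_0$. Their lower bound does not constrain prediction, since a good predictor need not estimate the covariance well.

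The second group studies prediction with dense coefficients. Stein (1960) and Baranchik (1973) improve on least squares by scalar shrinkage, and Dicker (2013) studies optimal equivariant prediction under an arbitrary covariance. When the covariance is known, ridge regression with that matrix as its penalty does better and is asymptotically minimax (Dicker, 2011, 2016). Dobriban & Wager (2018) and Hastie et al. (2022) compute the risk of ordinary ridge regression, and Lu et al. (2026) study optimal spectral shrinkage. The result closest to ours is Proposition 11 of Dicker (2011), by which a norm-consistent covariance estimator can replace the true penalty without changing the limiting risk. It leaves open whether norm consistency is necessary, and how much must be lost.

The NOVELIST estimator of Huang & Fryzlewicz (2019) connects the two groups. It is a weighted average of the sample covariance and its thresholded version. Its authors derive it from a ridge criterion, but their theory concerns only the operator norm. In this paper we analyse the regression problem, for Gaussian data with $p\asymp n$, over their class of correlation matrices with an added upper bound on the spectrum.

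Our main result is a lower bound: in the worst case, every predictor loses an amount proportional to the operator norm rate of covariance estimation. NOVELIST regression matches this bound at every sparsity level. For example, if each predictor variable is correlated with at most one other, the unavoidable loss is of order $\sqrt{\log n/n}$, whereas it is $O(\log n/n)$ for randomly oriented coefficients. We know of no earlier lower bound for this price.

Section 2 defines the problem and states the matching bounds. Section 3 finds the exact limiting risk when sparsity is weak. Section 4 discusses the scope of the results, and the proofs are in the Appendix.

## 2 Method, motivation and properties

### 2.1 Notation and method

We observe an $n\times p$ matrix $X$ with independent $N(0,\Sigma)$ rows, and
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n)\ \text{independent of }X .$$
Throughout, $p/n\to\gamma\in(0,\infty)$. The loss is the excess prediction error $\|\hat\beta-\beta\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^T\Sigma v$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product.

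Let $R=\{\rho_{ij}\}$ be the correlation matrix of $\Sigma$. Fix $a>0$, $0\le q<1$ and $0<\epsilon_0<1<K<\infty$, and let $s_0\ge2$ depend on $n$. With the convention $0^0=0$, define
$$\mathcal V=\Big\{R:\ \max_i\sum_{j=1}^p|\rho_{ij}|^q\le s_0,\ \ \epsilon_0I\preceq R\preceq KI\Big\},\qquad \Theta=\{(\beta,\Sigma):R\in\mathcal V,\ \|\beta\|_\Sigma^2\le a\}.$$
Apart from the bound $K$, this is the class (5) of Huang & Fryzlewicz (2019). The minimax risk is
$$\mathcal M_n=\inf_{\hat\beta}\sup_{(\beta,\Sigma)\in\Theta}E\|\hat\beta-\beta\|_\Sigma^2 .$$
Let $\mathcal M_n^0$ be the minimax risk over $\|\beta\|_\Sigma^2\le a$ when $\Sigma$ is known. Whitening shows that it does not depend on $\Sigma$. We call $\mathcal M_n-\mathcal M_n^0$ the *price* of the unknown covariance.

Let $\hat\Sigma=\{\hat\sigma_{ij}\}=X^TX/n$, $\hat d_i=\hat\sigma_{ii}^{1/2}$, $\hat D=\mathrm{diag}(\hat d_i)$ and $\hat R=\hat D^{-1}\hat\Sigma\hat D^{-1}$. Let $T(\hat R,\lambda)$ apply soft thresholding, $T(z,\lambda)=\mathrm{sign}(z)(|z|-\lambda)_+$, to the off-diagonal entries. Let $T_+$ be $T(\hat R,\lambda)$ with its eigenvalues clipped to $[\epsilon_0,K]$. NOVELIST regression is
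$$\hat\beta^N=(1-\delta)\big\{(1-\delta)\hat\Sigma+\delta\hat DT_+\hat D\big\}^{-1}X^TY/n,\qquad \delta=\frac{p}{p+an}. \tag{1}$$
This is the minimiser of criterion (3) of Huang & Fryzlewicz (2019) with the clipped target. It differs from their expression (2) by the factor $1-\delta$.

### 2.2 Motivation: link to oracle ridge regression

Put $\ell=\delta/(1-\delta)=p/(an)$. If the target in (1) is replaced by $\Sigma$, we obtain the oracle ridge estimator $(\hat\Sigma+\ell\Sigma)^{-1}X^TY/n$. Its maximal risk is
$$r_n=n^{-1}E\,\mathrm{tr}(W+\ell I)^{-1},$$
where $W=Z^TZ/n$ and $Z$ is an $n\times p$ standard Gaussian matrix (Dicker, 2011). By the Marchenko–Pastur law, $r_n$ converges to the positive solution $r$ of
$$\frac1r=\frac1a+\frac1{\gamma(1+r)}. \tag{2}$$

The oracle is a Bayes rule, so a small error in its penalty has only a quadratic effect on its Bayes risk. One might therefore hope that the minimax price is also quadratic in the estimation error, perhaps after a bias correction. Proposition 1 shows that this is impossible.

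### 2.3 Asymptotic properties

*2.3.1 The price.* Define
$$\mu=s_0n^{-(1-q)/2},\qquad L=\log(e+\mu^{-2}),\qquad \psi=s_0(L/n)^{(1-q)/2}.$$

**Proposition 1** *Let $\lambda=M\sqrt{L/n}$ for a fixed $M\ge23$. There are constants $c,C>0$, depending only on $(\gamma,a,q,\epsilon_0,K,M)$, such that for all sufficiently large $n$ and every $s_0\ge2$,*
$$\mathcal M_n^0+c\min(1,\psi)\ \le\ \mathcal M_n\ \le\ \sup_\Theta E\|\hat\beta^N-\beta\|_\Sigma^2\ \le\ \mathcal M_n^0+C\min(1,\psi). \tag{3}$$
*In particular, the price tends to zero if and only if $s_0=o(n^{(1-q)/2})$.*

For comparison, we record what happens when $\beta$ has a random orientation. Under the prior below, $r_n$ is the Bayes risk for known $\Sigma$.

**Proposition 2** *Let $\beta\sim N(0,a\Sigma^{-1}/p)$, independently of $(X,\varepsilon)$, and let $\lambda=M\sqrt{\log p/n}$ with $M$ sufficiently large. Uniformly over $R\in\mathcal V$,*
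$$0\le E\|\hat\beta^N-\beta\|_\Sigma^2-r_n\le Cs_0(\log p/n)^{1-q/2}.$$

The lower bound in (3) comes from aligning the correlations with $\beta$. We place weak correlations on a sparse random graph and give $\rho_{ij}$ the sign of $-\beta_i\beta_j$. Together they lower the variance of the predictors in the direction of $\beta$, which raises the risk of ordinary ridge regression to first order. They reveal so little additional information about $\beta$ that ordinary ridge regression remains Bayes up to a smaller error.

*2.3.2 Special cases.*

**Scenario 1** *$q=0$, $s_0=2$.*

Each variable is correlated with at most one other. The price is of order $\sqrt{\log n/n}$, while the bound in Proposition 2 is of order $\log n/n$.

**Scenario 2** *$s_0\le n^{(1-q)/2-\alpha}$ for a fixed $\alpha>0$.*

Here $L\asymp\log p$, and the price is of order $s_0(\log p/n)^{(1-q)/2}$. This is the operator norm rate of Huang & Fryzlewicz (2019). They obtain it with $\delta\to1$, so that NOVELIST reduces to thresholding. In (1), the weight tends to $\gamma/(\gamma+a)\in(0,1)$ and both components remain in the limit.

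**Scenario 3** *$q=0$, $s_0=\sqrt{n/\log n}$.*

The usual bound $s_0\sqrt{\log p/n}$ no longer tends to zero. The lower threshold in Proposition 1 gives a price of order $\sqrt{\log\log n/\log n}$.

*2.3.3 Consequence for the operator norm.* The upper bound in (3) uses only the operator norm error of the target, through inequality (9) below. The lower bound uses only models with $\Sigma=R$. Hence any estimator $\check R$ of $R$ can be clipped and used as the penalty, and it follows that
$$\sup_{R\in\mathcal V}\big(E\|\check R-R\|^2\big)^{1/2}\ge c\min(1,\psi).$$
For $p\asymp n$, Lemma 1 therefore improves the NOVELIST operator norm rate over $\mathcal V$ as far as possible, by replacing $\log p$ with $L$. Logarithms of this form occur in sparse functional estimation (Collier et al., 2017), and thresholds of order $n^{-1/2}$ are used in sparse principal component analysis (Deshpande & Montanari, 2016).

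## 3 $s_0$ beyond $n^{(1-q)/2}$

When $\mu\to\infty$, Proposition 1 shows that the price is of constant order. In the following range we can identify the constant.

**Proposition 3** *Suppose that $\gamma<1$, $\epsilon_0<1-\gamma$ and $s_0/n^{(1-q)/2}\to\infty$. Then*
$$\mathcal M_n\to\frac{a\gamma}{\gamma+a(1-\gamma)}. \tag{4}$$
*The limit is attained by multiplying the least squares estimator by $a(1-\gamma)/\{\gamma+a(1-\gamma)\}$.*

This estimator has the same maximal risk for every $\Sigma$, so sparsity has no first-order minimax value in this range. For example, take $q=0$, $a=1$, $\gamma=1/2$ and $\epsilon_0<1/2$. By (2)–(4), the limiting minimax risk is $\sqrt2-1$ when $s_0=o(\sqrt n)$ and $1/2$ when $s_0/\sqrt n\to\infty$. By Proposition 2, the risk for randomly oriented coefficients remains $\sqrt2-1$ for all $s_0=o(n/\log n)$.

## 4 Discussion

Over $\Theta$, the excess risk of NOVELIST regression can be improved by at most a constant factor. This holds against all predictors, including those that never form a covariance estimator.

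The upper bounds assume Gaussian data, a bounded spectrum and known class parameters. The lower bounds carry over to any larger model, including the class of Huang & Fryzlewicz (2019) without the bound $K$. We have not found the sharp constant in (3). Nor have we found the limit of $\mathcal M_n$ when $\mu$ has a finite positive limit, or when $\mu\to\infty$ and $\epsilon_0\ge1-\gamma$.

## 5 Appendix

### 5.1 Additional lemmas and proofs

The loss and (1) are equivariant under rescaling of the variables, so we take $\Sigma=R$. Throughout, $n$ is large, and $c,C$ are positive constants whose values may change. By standard Gaussian and chi-squared tail bounds, $\|\hat\Sigma\|$, $\max_i\hat d_i$, $\max_i\hat d_i^{-1}$ and $\|X^TY\|/n$ have bounded moments of every fixed order, uniformly on $\Theta$.

We use two published inequalities.

**(G1)** (Pisier, 1986, Theorem 2.2.) Let $X,X'$ be independent copies of a centred Gaussian vector, and let $F$ be an integrable, locally Lipschitz map into a finite-dimensional normed space. Then $E\|F(X)-EF(X)\|^2\le(\pi/2)^2E\|dF(X)[X']\|^2$.

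**(G2)** (Bandeira & van Handel, 2016, Theorem 3.1, combined with Gaussian concentration.) Let $J$ be a $p\times p$ zero-one matrix with at most $N$ ones in each row and column, and let $\Gamma$ have independent standard normal entries. Then $E\|J\circ\Gamma\|^2\le C(N+\log p)$.

We also use a standard Gaussian integral of the kind employed by Cai & Zhou (2012). Let $f_0$ be the density of $n$ observations from $N(0,\Sigma_0)$. For $i=1,2$, let $f_i$ correspond to the covariance $\Sigma_0^{1/2}(I+\Delta_i)\Sigma_0^{1/2}$, where $\Delta_i$ is symmetric and $\|\Delta_i\|\le1/2$. Then
$$\int\frac{f_1f_2}{f_0}=\det(I-\Delta_1\Delta_2)^{-n/2}\le\exp\Big\{\frac n2\mathrm{tr}(\Delta_1\Delta_2)+\frac n2\big(\mathrm{tr}\Delta_1^4\,\mathrm{tr}\Delta_2^4\big)^{1/2}\Big\}. \tag{5}$$
The inequality follows by expanding the logarithm and applying $|\mathrm{tr}B^j|\le\|B\|_F^2\|B\|^{j-2}$, $j\ge2$, to $B=\Delta_1\Delta_2$.

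**Lemma 1** *With $\lambda$ as in Proposition 1, $E\|\hat DT_+\hat D-R\|^2\le C\min(1,\psi)^2$ uniformly on $\mathcal V$.*

**Proof of Lemma 1:** The bound $C$ follows from clipping, so we prove the bound $C\psi^2$. Put $\xi=\sqrt{\log p/n}$. We have $\lambda\le C\psi$, $s_0\lambda^{1-q}\le C\psi$ and $e^{-L}\le\mu^2\le\psi^2$. Also $\xi\le C\psi$. Indeed, $n\psi^2=s_0^2n^qL^{1-q}\ge\max(s_0^2n^q,L)$, and either $s_0^2n^q\ge\sqrt n$ or $L\ge\frac12\log n$.

*Number of retained entries.* Fix $i$. Regressing the other columns of $X$ on column $i$ gives
$$\hat\sigma_{ij}=\rho_{ij}\hat d_i^2+\hat d_iU_j,\qquad j\ne i. \tag{6}$$
Here $U$ is centred Gaussian and independent of column $i$. Its covariance is at most $KI/n$, and its coordinates have variance at most $1/n$.

Let $V^2=\sum_j(|U_j|-\lambda/16)_+^2$. A standard normal $g$ satisfies $E(|g|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$, so
$$EV^2\le(p/n)e^{-M^2L/512}\le C\psi^2 .$$
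Since $V$ is 1-Lipschitz in $U$, we have $V\le C(\psi+\xi)\le C\psi$ with probability at least $1-n^{-20}$.

If $\hat d_i^2\le2$ and $|\hat\sigma_{ij}|>\lambda/2$, then $|\rho_{ij}|>\lambda/8$ or $|U_j|>\lambda/8$. The number of such $j$ is at most $s_0(8/\lambda)^q+(16V/\lambda)^2$. Put $N=\max_i\#\{j\ne i:|\hat\sigma_{ij}|>\lambda/2\}$. On an event $\mathcal E$ of probability at least $1-n^{-10}$,
$$\lambda^2N\le C\psi^2,\qquad \|\hat\Sigma\|\le C,\qquad \max_i|\hat d_i-1|\le C\xi,\qquad \sum_i(\hat d_i-1)^2\le C .$$
For the last bound, the sum has mean at most $2p/n$, and its square root is $n^{-1/2}$-Lipschitz in $X$.

*Removing the standardisation.* Let $F$ have unit diagonal and off-diagonal entries $T(\hat\sigma_{ij},\lambda)$. The off-diagonal entries of $\hat DT(\hat R,\lambda)\hat D$ are $T(\hat\sigma_{ij},\lambda\hat d_i\hat d_j)$. On $\mathcal E$, they differ from those of $F$ by at most
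$$\lambda|\hat d_i\hat d_j-1|\,\mathbb 1(|\hat\sigma_{ij}|>\lambda/2).$$
The off-diagonal difference thus has Frobenius norm at most $C\lambda\sqrt N$, and the diagonal difference has operator norm at most $C\xi$. Hence $\|\hat DT(\hat R,\lambda)\hat D-F\|\le C\psi$ on $\mathcal E$.

*Bias.* The function $z-T(z,\lambda)$ is odd, 1-Lipschitz and bounded by $\lambda$. By (6) and the symmetry of $\hat d_iU_j$, we get $|EF_{ij}-\rho_{ij}|\le\min(\lambda,|\rho_{ij}|)$. Summing along rows gives $\|EF-R\|\le s_0\lambda^{1-q}\le C\psi$.

*Fluctuation.* Let $J_{ij}=\mathbb 1(i\ne j,\ |\hat\sigma_{ij}|>\lambda)$. By (G1),
$$E\|F-EF\|^2\le\pi^2E\|J\circ(X^TX'/n)\|^2 .$$
Given $X$, the matrix $X^TX'/n$ is centred Gaussian with covariance $n^{-1}\hat\Sigma\otimes R\preceq n^{-1}K\|\hat\Sigma\|I$. Add an independent Gaussian matrix that brings the covariance up to this bound. Jensen's inequality and (G2) then give
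$$E\|F-EF\|^2\le Cn^{-1}E\big\{\|\hat\Sigma\|(N+\log p)\big\}\le C\psi^2 .$$
Here we used $n^{-1}\le\lambda^2$ on $\mathcal E$ and $N\le p$ on its complement.

Finally, Weyl's inequality gives $\|T_+-R\|\le2\|T(\hat R,\lambda)-R\|$. Therefore $\|\hat DT_+\hat D-R\|\le C(\psi+\|F-EF\|)$ on $\mathcal E$. The complement contributes $O(n^{-5})$ to the second moment. ■

For the next lemma, write $X=ZR^{1/2}$, $b=R^{1/2}\beta$, $W=Z^TZ/n$ and $G=(W+\ell I)^{-1}$. For symmetric $H\succ-I$, define
$$\hat b(H)=\{W+\ell(I+H)\}^{-1}Z^TY/n .$$
The estimator $(\hat\Sigma+\ell\Pi)^{-1}X^TY/n$ with penalty $\Pi$ has loss $\|\hat b(H)-b\|^2$, where $H=R^{-1/2}\Pi R^{-1/2}-I$. The resolvent identity gives
$$\hat b(H)-\hat b(0)=-\ell\{W+\ell(I+H)\}^{-1}H\hat b(0). \tag{7}$$

**Lemma 2** *Let $\|b\|^2\le a$.*

*(i) We have $r_n-(a-\|b\|^2)\le E\|\hat b(0)-b\|^2\le r_n$.*

*(ii) There is $\kappa_n\ge c$ such that, uniformly over deterministic symmetric $H$ with $\|H\|\le1/2$,*
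$$E\|\hat b(H)-b\|^2=E\|\hat b(0)-b\|^2+\kappa_nb^THb+O\big(\|H\|^2+|\mathrm{tr}H|/p+1/n\big).$$

**Proof of Lemma 2:** We have $\hat b(0)=WGb+GZ^T\varepsilon/n$ and $\hat b(0)-b=-\ell Gb+GZ^T\varepsilon/n$. By orthogonal invariance of $W$,
$$E\|\hat b(0)-b\|^2=\ell^2\|b\|^2p^{-1}E\,\mathrm{tr}G^2+n^{-1}E\,\mathrm{tr}(WG^2).$$
This is affine in $\|b\|^2$ with slope in $[0,1]$, and it equals $r_n$ at $\|b\|^2=a$. This proves (i).

By (7), $\hat b(H)=\hat b(0)-\ell GH\hat b(0)+O(\|H\|^2\|\hat b(0)\|)$. The difference of the two risks in (ii) is therefore
$$2\ell^2E(b^TG^2HWGb)-2\ell n^{-1}\mathrm{tr}\{H\,E(WG^3)\}+O(\|H\|^2).$$
The matrix $E(WG^3)$ is a bounded multiple of $I$, so the second term is $O(|\mathrm{tr}H|/p)$.

For the first term, write $b=\|b\|u$ with $\|u\|=1$, and decompose
$$G^2u=g_1u+w_1,\qquad WGu=g_2u+w_2,\qquad w_1,w_2\perp u .$$
Invariance under orthogonal maps fixing $u$ gives $E(g_iw_j)=0$ and $E(w_2w_1^T)=(p-1)^{-1}E(w_1^Tw_2)(I-uu^T)$. This proves the expansion with $\kappa_n=2\ell^2E(g_1g_2)$. Finally, $g_1\ge(\|W\|+\ell)^{-2}$ and $g_2\ge u^TWu/(\|W\|+\ell)$, so $\kappa_n\ge c$. ■

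The next lemma shows that ordinary ridge regression stays nearly Bayes under a change of model whose relative entropy is small compared with $n$.

**Lemma 3** *Let $Q$ be the law of $(\beta,X,Y)$ when $\beta\sim N(0,aI/p)$ and $R=I$. Let $P$ be its law under a prior on $(\beta,R)$ supported on $\{\|R-I\|\le\eta,\ \|\beta\|_R^2\le a\}$, where $\eta\le1/2$. Put $m=(\hat\Sigma+\ell I)^{-1}X^TY/n$. With expectations taken under the latter prior, every estimator satisfies*
$$E\|\hat\beta-\beta\|_R^2\ge E\|m-\beta\|_R^2-C\{\eta^2+n^{-1}\mathrm{KL}(P\|Q)\}.$$

**Proof of Lemma 3:** Under $Q$, the posterior of $\beta$ is Gaussian with mean $m$ and covariance at most $(n\ell)^{-1}I$. Let $\bar\beta$ be the posterior mean under $P$. Apply the variational formula for relative entropy to the function $\beta\mapsto n\ell(\bar\beta-m)^T(\beta-m)$. It shows that the relative entropy between the two posteriors is at least $n\ell\|\bar\beta-m\|^2/2$. By the chain rule,
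$$E\|\bar\beta-m\|^2\le2\,\mathrm{KL}(P\|Q)/(n\ell). \tag{8}$$

Put $w=\hat\beta-m$ and $g=E\{R(m-\beta)\mid X,Y\}$. Since $R\succeq I/2$,
$$E\big\{\|\hat\beta-\beta\|_R^2-\|m-\beta\|_R^2\ \big|\ X,Y\big\}\ge2w^Tg+\tfrac12\|w\|^2\ge-2\|g\|^2 .$$
Moreover, $E\|g\|^2\le2E\|\bar\beta-m\|^2+2\eta^2E\|m-\beta\|^2$ and $E\|m-\beta\|^2\le C$. The result follows from (8). ■

**Proof of Proposition 1:**

*Known covariance.* Lemma 2(i) gives $\mathcal M_n^0\le r_n$. Now take $R=I$ and condition $\beta\sim N(0,aI/p)$ on $a-n^{-1/2}\le\|\beta\|^2\le a$. This event has probability at least $c$, so $\mathrm{KL}(P\|Q)\le C$. Lemmas 2(i) and 3 give $\mathcal M_n^0\ge r_n-Cn^{-1/2}$. Since $n^{-1/2}\le\min(1,\psi)$, it suffices to prove (3) with $r_n$ in place of $\mathcal M_n^0$.

*Upper bound.* Take $H=R^{-1/2}\hat DT_+\hat DR^{-1/2}-I$. By (7),
$$\|\hat b(H)-\hat b(0)\|\le\|(I+H)^{-1}\|\,\|H\|\,\|\hat b(0)\|,$$
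and $\|(I+H)^{-1}\|\le(K/\epsilon_0)\max_i\hat d_i^{-2}$. The two losses thus differ by at most $\|H\|$ times a variable with bounded moments. By the Cauchy–Schwarz inequality,
$$E\|\hat b(H)-b\|^2\le r_n+C(E\|H\|^2)^{1/2}. \tag{9}$$
Lemma 1 completes the upper bound.

*Lower bound, step 1: the correlations.* Let $x_0>0$ be a sufficiently small constant. For an integer $1\le k\le x_0\sqrt n$, put
$$x=k/\sqrt n,\qquad \tau=\tfrac12\log(1/x),\qquad h=\sqrt{\tau/n},\qquad \eta=kh=x\sqrt\tau .$$
We take $x_0$ small enough that $\tau\ge1$, $k^2\le p$ and $\eta\le\min(1/4,\,1-\epsilon_0,\,K-1)$. Call $k$ *admissible* if $kh^q\le s_0/2$.

Choose $k+1$ disjoint groups of $\lfloor p/(k+1)\rfloor$ indices. Together they contain at least $p/2$ indices. Join each pair of groups by an independent uniform perfect matching, and let $A$ be the $p\times p$ adjacency matrix. This is a random lift of the complete graph (Amit & Linial, 2002). Define
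$$R=I-hS_\beta AS_\beta,\qquad S_\beta=\mathrm{diag}\{\mathrm{sign}(\beta_i)\}.$$
Then $R$ has unit diagonal, $\|R-I\|\le\eta$ and $\sum_j|\rho_{ij}|^q\le1+kh^q$. Hence $R\in\mathcal V$ whenever $k$ is admissible.

Consider closed walks of length four in the complete graph on the groups. The backtracking walks contribute at most $2pk^2$ to $\mathrm{tr}A^4$. There are at most $k^4$ other walks. Each contributes the number of fixed points of a uniform permutation, which has mean one. Thus $E\,\mathrm{tr}A^4\le3pk^2$, and the event $\mathcal A=\{\mathrm{tr}A^4\le6pk^2\}$ has probability at least $1/2$.

*Step 2: information.* Draw $A$ conditionally on $\mathcal A$ and, independently, $\beta\sim N(0,aI/p)$. Let $\bar P$ be the resulting law of $(\beta,X,Y)$. The laws $\bar P$ and $Q$ differ only in the distribution of $X$ given $\beta$. Apply (5), in which the signs cancel, and then remove the conditioning:
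$$E_Q(d\bar P/dQ)^2\le4\exp(3nph^4k^2)\,E\exp\{\tau\,\mathrm{tr}(AA')/2\}.$$
Here $A$ and $A'$ are independent unconditioned copies.

The number of common edges, $\mathrm{tr}(AA')/2$, is a sum of $\binom{k+1}2\le k^2$ independent fixed-point counts of uniform permutations. Such a count $f$ satisfies $E\binom fj\le1/j!$, so $Ee^{\tau f}\le\exp(e^\tau-1)$. Also $nph^4\le C\tau^2\le Ce^\tau$. Consequently,
$$\log E_Q(d\bar P/dQ)^2\le Ck^2e^\tau . \tag{10}$$

*Step 3: alignment and the signal constraint.* Let $u=\beta/\|\beta\|$ and
$$\mathcal G=\big\{u^T(I-R)u\ge\eta/6,\quad a-n^{-1/2}\le\beta^TR\beta\le a\big\}.$$
Given $A$, the variable $u^T(I-R)u=h\sum_{i,j}A_{ij}|u_i||u_j|$ lies in $[0,\eta]$. Its mean is at least $\eta/\pi$, because $E|u_iu_j|=2/(\pi p)$ for $i\ne j$. The first condition in $\mathcal G$ therefore has probability at least $1/\pi-1/6>0$.

Given $(u,A)$, the matrix $R$ is fixed and $\beta^TR\beta$ is distributed as $(a/p)(u^TRu)\chi_p^2$. The second condition places $\chi_p^2$ in an interval of length at least $c\sqrt n$, within distance $C(n\eta+\sqrt n)$ of $p$ and contained in $[p/2,2p]$. By Stirling's formula, the $\chi_p^2$ density at $p(1+t)$ is at least $cp^{-1/2}e^{-Cpt^2}$ for $-1/2\le t\le1$. Hence $\Pr(\mathcal G)\ge ce^{-Cn\eta^2}$.

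Our prior is that of step 2 conditioned on $\mathcal G$. For admissible $k$ it is supported on $\Theta$. The corresponding law $P$ satisfies $P\le\bar P/\Pr(\mathcal G)$. By Jensen's inequality, (10) and $n\eta^2=k^2\tau$,
$$\mathrm{KL}(P\|Q)\le\log E_Q(dP/dQ)^2\le Ck^2e^\tau=Cnx^{3/2}. \tag{11}$$

*Step 4: risk.* The estimator $m$ of Lemma 3 corresponds to $H=R^{-1}-I$. Since $\mathrm{tr}(I-R)=0$, we have $\|H\|\le2\eta$ and $|\mathrm{tr}H|\le2p\eta^2$. On $\mathcal G$,
$$b^THb=\beta^T(I-R)\beta\ge a\eta/12 .$$
By Lemma 2, the risk of $m$ is at least $r_n+c\eta-C(\eta^2+n^{-1/2})$ throughout the support of the prior. Now use Lemma 3 and (11), together with $\eta^2\le x^{3/2}\le x$ and $n^{-1/2}\le x$:
$$\mathcal M_n\ge r_n+cx\sqrt\tau-Cx .$$
These constants do not depend on $x_0$. Reducing $x_0$ makes $\tau$ as large as we wish, so $\mathcal M_n\ge r_n+c\eta$ for every admissible $k$.

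*Step 5: choice of $k$.* Admissibility is equivalent to $x\tau^{q/2}\le\mu/2$. The value $k=1$ is admissible because $s_0\ge2$. Take the largest admissible $k\le x_0\sqrt n$.

If $k+1>x_0\sqrt n$, then $x\ge x_0/2$ and $\eta\ge c$. Otherwise $k+1$ is not admissible, which implies $\mu/4<x\tau^{q/2}\le\mu/2$. In that case $\tau\ge\max\{1,\frac12\log(2/\mu)\}\ge cL$, and
$$\eta\ge\tfrac14\mu\,\tau^{(1-q)/2}\ge c\psi .$$
In both cases $\eta\ge c\min(1,\psi)$, which proves (3). The last assertion follows because $\psi\to0$ if and only if $\mu\to0$. ■

**Proof of Proposition 2:** Now $b\sim N(0,aI/p)$. The estimator $\hat b(0)$ is the posterior mean, its Bayes risk is $r_n$, and $E\{\hat b(0)\hat b(0)^T\mid X\}\preceq aI/p$. With $H$ as in (9), the excess risk equals
$$E\|\hat b(H)-\hat b(0)\|^2\le(a/p)\,E\big\{\|(I+H)^{-1}\|^2\|H\|_F^2\big\}.$$
For large $M$, all entries of $\hat R-R$ and $\hat D-I$ are at most $\lambda$ in modulus with probability at least $1-n^{-10}$. On this event $|T(\hat\rho_{ij},\lambda)-\rho_{ij}|\le\min(|\rho_{ij}|,2\lambda)$ for $i\neq j$, so
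$$\|T(\hat R,\lambda)-R\|_F^2\le ps_0(2\lambda)^{2-q}.$$
Clipping is the Frobenius projection onto a convex set containing $R$, and $\|\hat DR\hat D-R\|_F^2\le Cp\lambda^2$. Hence $\|H\|_F^2\le Cps_0\lambda^{2-q}$ and $\|(I+H)^{-1}\|\le C$ on this event. Its complement contributes $O(n^{-5})$. ■

For Proposition 3, we replace a rank-one perturbation of the identity by a mixture of sparse correlation matrices.

**Lemma 4** *Suppose $\mu\to\infty$, and put $\omega=\min(\mu^{1/4},\log n)$. Let $\Sigma_*=I-\nu uu^T$, where $0\le\nu\le1-\epsilon_0$, $\|u\|=1$ and $p\sum_iu_i^4\le\omega^{1/2}$. There is a distribution on correlation matrices satisfying $\max_i\sum_j|\rho_{ij}|^q\le s_0$ and $\|R-\Sigma_*\|=o(1)$ with the following property. If $f$ is the mixture density of $X$, and $f_*$ is its density under $\Sigma_*$, then $\int f^2/f_*\le e^{o(n)}$. Both remainders are uniform in $(\nu,u)$.*

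**Proof of Lemma 4:** Write $-\nu uu^T=\Lambda_1+\Lambda_2$, where $\Lambda_1$ retains the off-diagonal entries of modulus at most $\omega/p$. Then
$$\|\Lambda_2\|_F^2\le\sum_iu_i^4+(p/\omega)^2\Big(\sum_iu_i^4\Big)^2\le\omega^{1/2}/p+1/\omega=o(1).$$
Let $k=\lceil\omega^3\sqrt n\rceil$. Let $B$ be symmetric, with zero diagonal and independent Bernoulli$(k/p)$ entries above the diagonal. Put
$$R=I+(p/k)\Lambda_1\circ B,\qquad \Xi=R-I-\Lambda_1 .$$
The entries of $\Xi$ above the diagonal are independent and centred. They are bounded by $\omega/k$ and have variance at most $\omega^2/(kp)$. Only backtracking walks contribute to $E\,\mathrm{tr}\Xi^4$, so
$$E\,\mathrm{tr}\Xi^4\le2\sum_iE\Big(\sum_j\Xi_{ij}^2\Big)^2\le4p\omega^4/k^2=O(\omega^{-2}).$$

Condition on the event that each row of $B$ has at most $2k$ ones, $\mathrm{tr}\Xi^4\le1/\omega$ and $|\mathrm{tr}(\Lambda_2\Xi)|\le1/\omega$. By the Chernoff, Markov and Chebyshev inequalities, its probability tends to one. On this event,
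$$\sum_j|\rho_{ij}|^q\le1+2k(\omega/k)^q\le1+4\omega^3n^{(1-q)/2}\le s_0 .$$
Moreover, $\Delta=R-\Sigma_*=\Xi-\Lambda_2$ satisfies $\|\Delta\|^4\le\mathrm{tr}\Delta^4=o(1)$.

Let primes denote an independent copy. Since $\Sigma_*^{-1}-I$ is bounded and has rank at most one,
$$\mathrm{tr}(\Sigma_*^{-1}\Delta\Sigma_*^{-1}\Delta')=\mathrm{tr}(\Delta\Delta')+o(1)=\mathrm{tr}(\Xi\Xi')+o(1).$$
Apply (5) and remove the conditioning to obtain
$$\int f^2/f_*\le e^{o(n)}\prod_{i<j}E\exp(n\Xi_{ij}\Xi'_{ij}).$$
Each exponent is centred, is at most one in modulus, and has variance at most $n^2\omega^4/(kp)^2$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the product is at most $\exp(n^2\omega^4/k^2)\le\exp(n/\omega^2)$. ■

**Proof of Proposition 3:** The least squares estimator multiplied by $t$ has risk $(1-t)^2\|\beta\|_\Sigma^2+t^2p/(n-p-1)$. The stated value of $t$ gives the upper bound.

For the lower bound, fix $0<a'<a$ and put $\theta=\gamma/a'$. Give $\beta$ the multivariate Student density proportional to $(1+\theta\|\beta\|^2)^{-n/2}$, and set
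$$\Sigma_\beta=(I+\theta\beta\beta^T)^{-1}=I-\nu uu^T,\qquad u=\frac{\beta}{\|\beta\|},\qquad \nu=\frac{\theta\|\beta\|^2}{1+\theta\|\beta\|^2}.$$
Here $u$ is uniform on the sphere, $\nu\sim\mathrm{Beta}(p/2,(n-p)/2)$ and $\beta^T\Sigma_\beta\beta=\nu/\theta$.

Let $Q_*$ be the law of $(\beta,X,Y)$ with design covariance $\Sigma_\beta$. The factor $(\det\Sigma_\beta)^{-n/2}$ in the likelihood cancels the prior density. The posterior under $Q_*$ is therefore exactly $N(m_*,\Phi)$, where
$$\Phi=\{(1+\theta)X^TX\}^{-1},\qquad m_*=\Phi X^TY .$$

Condition $\beta$ on $|\nu-p/n|\le n^{-1/4}$ and $p\sum_iu_i^4\le\omega^{1/2}$. This event has probability tending to one, since $\mathrm{Var}(\nu)=O(1/n)$ and $E(p\sum_iu_i^4)\le3$. Then draw $R$ from Lemma 4 with $\Sigma_*=\Sigma_\beta$. Because $\epsilon_0<1-\gamma$, $K>1$ and $a'<a$, this prior is supported on $\Theta$ for large $n$.

The resulting law $P_*$ of $(\beta,X,Y)$ satisfies $E_{Q_*}(dP_*/dQ_*)^2\le e^{o(n)}$. By the Cauchy–Schwarz inequality,
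$$Q_*(\mathcal B_n)\le Ce^{-cn}\quad\text{implies}\quad P_*(\mathcal B_n)\to0 \tag{12}$$
for any sequence of events $\mathcal B_n$.

Under this prior, $R^{-1}$ is the sum of $I$, a bounded rank-one matrix and a matrix of norm $o(1)$. The standard Wishart limits then give $\|\Phi\|\le C/n$ and $\|m_*\|\le C$ with $P_*$-probability tending to one. They also give
$$\mathrm{tr}\Phi\to v:=\frac{\gamma}{(1-\gamma)(1+\theta)}\quad\text{in }P_*\text{-probability}.$$

Let $\hat\beta$ be any estimator. We may assume $\|\hat\beta\|\le C$, since replacing a sufficiently large value by zero lowers the loss on the support of the prior. Put $z=\beta-m_*$. Under $Q_*$, given the data, $z\sim N(0,\Phi)$. On $\{\|\Phi\|\le C/n,\ \|m_*\|\le C\}$, each of
$$\hat\beta^Tz,\qquad m_*^Tz,\qquad \|z\|^2-\mathrm{tr}\Phi$$
therefore exceeds any fixed positive number in modulus with exponentially small conditional probability. By (12), all three tend to zero in $P_*$-probability.

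It follows that $(\hat\beta-\beta)^Tz\to-v$ and $z^T\Sigma_\beta^{-1}z=\|z\|^2+\theta(\beta^Tz)^2\to v+\theta v^2$. By the Cauchy–Schwarz inequality,
$$\|\hat\beta-\beta\|_R^2\ge\{1-o(1)\}\frac{\{(\hat\beta-\beta)^Tz\}^2}{z^T\Sigma_\beta^{-1}z},$$
and the right-hand side converges in probability to
$$\frac v{1+\theta v}=\frac{a'\gamma}{\gamma+a'(1-\gamma)}.$$
Taking expectations and letting $a'\uparrow a$ proves (4). ■

## References

Amit, A. & Linial, N. (2002). Random graph coverings I: general theory and graph connectivity. *Combinatorica* **22**, 1–18.

Bandeira, A. S. & van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* **44**, 2479–2506.

Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Annals of Statistics* **1**, 312–321.

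Bickel, P. & Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* **36**, 2577–2604.

Cai, T. T. & Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* **40**, 2389–2420.

Collier, O., Comminges, L. & Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* **45**, 923–958.

Deshpande, Y. & Montanari, A. (2016). Sparse PCA via covariance thresholding. *Journal of Machine Learning Research* **17**(141), 1–41.

Dicker, L. H. (2011). Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models. arXiv:1102.2952.

Dicker, L. H. (2013). Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electronic Journal of Statistics* **7**, 1806–1834.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22**, 1–37.

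Dobriban, E. & Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics* **46**, 247–279.

El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Annals of Statistics* **36**, 2717–2756.

Hastie, T., Montanari, A., Rosset, S. & Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics* **50**, 949–986.

Huang, N. & Fryzlewicz, P. (2019). NOVELIST estimator of large correlation and covariance matrices and their inverses. *TEST* **28**, 694–727.

Lu, T., Goodhill, G. J. & Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Berlin: Springer.

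Rothman, A. J., Levina, E. & Zhu, J. (2009). Generalized thresholding of large covariance matrices. *Journal of the American Statistical Association* **104**, 177–186.

Stein, C. (1960). Multiple regression. In *Contributions to Probability and Statistics*, 424–443. Stanford University Press.
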